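# An instance-optimal partial labeling estimator for text classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many documents a text classifier needs in order to be as accurate as an oracle. The oracle knows the $k$ centroids of the multinomial model up to a renaming of the vocabulary, and it sees $\ell$ labeled documents of length $m$ from each class. Let $n=\ell m$. We construct a near-linear time estimator that comes within any fixed $\varepsilon$ of the oracle's error, on the same test document, for all vocabularies and all centroids. It uses $(1+o(1))\ell+O(\log^2 n)$ exact labels per class and $o(\ell)+n^{(k-1)/(k+1)}\operatorname{polylog}n$ negative labels, some of which may be wrong. In the total number of documents, neither the constant $1$ nor the exponent can be improved. Thus knowledge of the centroids saves a vanishing fraction of the data for lengths below $m=n^{2/(k+1)}$, and saves a polynomial factor for lengths polynomially above it. Below this threshold, an ordinary Naive Bayes classifier with suitable centroid estimates matches the oracle.

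## 1 Introduction

Labeled documents are expensive, and a vocabulary is usually much larger than a training set can cover. The empirical word frequencies of a class are then a poor estimate of its centroid. Chen et al. [4] proposed two remedies. One is to add cheap *negative labels*, each naming a class to which a document does not belong. The other is to estimate each centroid from the counts of all classes together. They bounded the bias and variance of their estimators, observed better accuracy than Naive Bayes on small training sets, and asked whether still better estimators exist.

We study the strongest form of that question. Their estimators, Laplace and Good–Turing smoothing, and tf-idf followed by a support vector machine all ignore the names of the words. We call such procedures symmetric. For every collection of centroids there is a best symmetric procedure, which is tuned to those centroids and need not be linear. Can one estimator be as accurate as this oracle on every instance? If it needs more data, can the extra documents carry negative labels only?

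We answer both questions. Up to logarithmic factors and an $o(\ell)$ term, the price of not knowing the centroids is $n^{(k-1)/(k+1)}$ additional documents, and negative labels on them suffice. The price becomes negligible once $\ell$ is polynomially larger than $m^{(k-1)/2}$. We assume nothing about the vocabulary size, the word frequencies or the separation of the classes.

The main step is a structure theorem. Merge the words that have similar counts in the training set and in a bounded number of small extra batches. Then Naive Bayes on the merged words is, up to $\varepsilon$, as accurate as every symmetric classifier. The merged vocabulary is small enough to be learned from negative labels.

Section 2 reviews earlier work, and Section 3 defines the model and the oracle. Section 4 constructs the estimator, treats the fully supervised case and proves the lower bounds. Section 5 lists remaining questions. Three auxiliary proofs are in the appendix.

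## 2 Related work

The second estimator of [4] gives a negatively labeled document the weight $t-z_i$ in class $i$, where $z_i$ indicates that class $i$ was crossed off and $t>1$. We use the same weights with the smaller value of $t$ that removes their bias. For correct labels this is the correction of Ishida et al. [9].

Comparison with a symmetric oracle goes back to Robbins [14]; see also Greenshtein and Ritov [5]. For estimating one distribution it was studied by Orlitsky and Suresh [12]. Han, Niles-Weed, Shen and Wu [6] obtained the optimal Kullback–Leibler regret $\tilde O(n^{-2/3})$.

The closest results on classification concern two classes and the two extreme document lengths. For a test document of one word, Acharya et al. [2] approach the best symmetric classifier within $\tilde O(n^{-1/5})$. For $m=n$, Acharya et al. [1] match it after lengthening both the training sequences and the test sequence to $\tilde O(n^{3/2})$, and show that about $n^{7/6}$ is necessary. In text classification the test document cannot be lengthened. We keep it fixed, allow every $m$ and every fixed $k$, and obtain the leading constant of the sample size.

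Several ingredients have earlier sources. Pooling words by count and estimating the pools on fresh data is held-out estimation [10], and word clusters were used for Naive Bayes in [3]. Lemma 1 uses a Bernoulli factory in the style of [11]. Lemma 2 uses Hoeffding's decomposition [7]. The search for a round that adds little information is an energy increment argument, as in correlation rounding [13]. The quadratically spaced frequencies in our lower bound follow [1].

## 3 Formulation

### 3.1 General setting

There are $k\ge2$ classes and a vocabulary $\{1,\dots,v\}$. Class $i$ has a centroid $\theta_i=(\theta_{i1},\dots,\theta_{iv})$, which is a probability vector. A document of class $i$ consists of $m$ independent words drawn from $\theta_i$. The class of the test document is uniform. The *error* of a procedure is its probability of misclassifying that document, averaged over the training data.

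As in [4], there are two datasets.

1. $S_1$ contains a prescribed number of exactly labeled documents from each class.
2. $S_2$ contains independent documents whose classes are uniform and hidden. One class is crossed off for each document $x$, and $z(x)$ is its indicator vector. Given the true class, this choice is independent of the words. It equals the true class with a known probability $\beta<1/k$, and each other class with probability $t=(1-\beta)/(k-1)$.

Let $X$ consist of $\ell$ exactly labeled documents per class. A classifier assigns probabilities $F_i(X,x)$ to the classes of a test document $x$. It is *symmetric* if $F(\pi X,\pi x)=F(X,x)$ for every permutation $\pi$ of the vocabulary. Define
$$\mathrm{OPT}_\ell(\theta)=\min_{F\text{ symmetric}}\operatorname{err}_\theta(F).$$
The minimizer may depend on $\theta$. It can also generate negative labels from exact ones. Hence the benchmark covers the estimators of [4], with any tuning, on these documents.

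Throughout,
$$n=\ell m,\qquad D=n^{(k-1)/(k+1)},\qquad \Lambda=\lceil\log^2n\rceil .$$
We fix $k,\beta,\varepsilon$ and take $n$ large. Implied constants may depend on $k,\beta,\varepsilon$, but never on $v,\theta,\ell,m$. A quantity is *negligible* if it is $n^{-\omega(1)}$ uniformly in the latter parameters.

We use the following form of Chernoff's bound. If $Y$ is Poisson or binomial with mean $\lambda$, then
$$P(|\sqrt Y-\sqrt\lambda|\ge u)\le2e^{-u^2}.\tag{3.1}$$

### 3.2 Naive Bayes classifier on merged words

Let $\mathcal B$ be a partition of the vocabulary into blocks, and write $p(B)=\sum_{j\in B}p_j$. Replace each word of a class $i$ document by its block, and let $P_i^{\mathcal B}$ be the law of the resulting sequence. Naive Bayes with the true block probabilities has error
$$R(\mathcal B)=1-\frac1k\sum_x\max_iP_i^{\mathcal B}(x).$$
Refining $\mathcal B$ cannot increase $R$. We measure distances at the scale of a document:
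$$H_{\mathcal B}^2(p,q)=m\sum_B\Big(\sqrt{p(B)}-\sqrt{q(B)}\Big)^2,\qquad
\Delta_{\mathcal B}(p,q)=m\sum_B\frac{(p(B)-q(B))^2}{p(B)+q(B)},$$
with $0/0=0$. Here $H_{\mathcal B}$ satisfies the triangle inequality, $H^2_{\mathcal B}$ is convex, and $H^2_{\mathcal B}\le\Delta_{\mathcal B}\le2H^2_{\mathcal B}$.

**Theorem 1.** *Let $\mathcal B$ have $b$ blocks.*

1. *For any classes $a,a'$, we have $\sum_x\min(P_a^{\mathcal B}(x),P_{a'}^{\mathcal B}(x))\le\exp(-\Delta_{\mathcal B}(\theta_a,\theta_{a'})/4)$.*
2. *Naive Bayes over a set $T$ of classes, with block distributions $\hat p_i$, satisfies*
$$\sum_{i\in T}P_i^{\mathcal B}(\text{output }i)\ge\sum_x\max_{i\in T}P_i^{\mathcal B}(x)-2\sum_{i\in T}H_{\mathcal B}(\hat p_i,\theta_i).$$
3. *With empirical block frequencies from $N$ documents per class, its error is at most $R(\mathcal B)+2\sqrt{b/N}$.*

These facts are standard, and Appendix A recalls the proof.

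## 4 Main Result

**Theorem 2.** *Fix $k\ge2$, $0\le\beta<1/k$ and $\varepsilon>0$. There are constants $C,n_0$ and an algorithm with the following property. Suppose that $n=\ell m\ge n_0$ and that*

1. *$S_1$ has at least $\ell+C\ell/\log^2n+C\log^2n$ documents per class;*
2. *$S_2$ has at least $C\ell/\log^2n+D\log^Cn$ documents.*

*Then for every $v$ and every $\theta$ the algorithm has error at most $\mathrm{OPT}_\ell(\theta)+\varepsilon$. It uses at most $\log^Cn$ arithmetic and dictionary operations per word of input.*

The algorithm uses $S_1$ to choose a partition and $S_2$ to estimate its block probabilities.

### 4.1 Merging words with the $S_1$ dataset

We first compress a sample into a short tag for each word. A *sketch of size $N$* of a distribution $p$ is constructed as follows. Put $\lambda_j=Np_j$. By reading Poisson numbers of fresh words, obtain independent counts
$$Y_j\sim\mathrm{Poi}(\lambda_j),\qquad Y_j^{(1)},\dots,Y_j^{(\Lambda)}\sim\mathrm{Poi}(\lambda_j/\Lambda^2).$$
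Let $c_j=\Lambda^{-3}\lfloor\Lambda^3\sqrt{Y_j}\rfloor$ be the rounded root of $Y_j$. If $c_j<\Lambda^3/4$, set $h_j=0$. Otherwise put
$$\alpha_j=(c_j-\Lambda^2)^2,\qquad \sigma_j=4c_j\Lambda^2,$$
toss $\Lambda$ coins, and let $h_j$ be the number of heads. The bias of coin $s$ is $(\Lambda^2Y_j^{(s)}-\alpha_j)/\sigma_j$, truncated to $[0,1]$.

The *tag* of word $j$ is $(c_j,h_j)$. Different words have independent tags. The coins allow us to undo the rounding in distribution.

**Lemma 1.** *Let $N\le n^2$.*

1. *Except with negligible probability, $|c_j-\sqrt{\lambda_j}|\le2\sqrt\Lambda$ for all $j$.*
2. *There is a Markov kernel from tags to counts, the same for all words, with this property. Applied independently to the tags, it produces a vector whose law is at negligible total variation distance from that of $(Y_j)_j$.*

The proof is in Appendix B.

The partition is built in rounds $0,1,\dots,J$, where $J$ is a constant chosen below. In round $0$ we sketch every class with size $N_0=(1+1/\Lambda)n$. In each later round we sketch every class afresh with size $N_1=16\Lambda m$. Two words lie in the same block of $\mathcal B_r$ when all their tags from rounds $0,\dots,r$ agree.

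Call a word *distinctive* if its $k$ rounded roots from round $0$ are pairwise at least $\Lambda^5$ apart. Let $b_0=\lceil\ell/\Lambda^9\rceil$. If there are at least $b_0$ distinctive words, let $\mathcal B$ consist of $b_0$ of them as singletons and one block for all other words. Otherwise let $\mathcal B=\mathcal B_J$.

We analyze this construction with an unlimited supply of documents. The algorithm guesses if it exceeds the bounds in part 1 of the next theorem.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $J=J(k,\varepsilon)$ such that, for large $n$:*

1. *Except with negligible probability, the construction reads at most $\ell+3\ell/\Lambda+O(\Lambda)$ documents per class, and $\mathcal B$ has at most $\ell/\Lambda^9+D\Lambda^{O(1)}$ blocks.*
2. *$E\,R(\mathcal B)\le\mathrm{OPT}_\ell(\theta)+(k+5)\varepsilon$.*

We need two more lemmas. The first says that any difference detected by a symmetric function of the test document becomes visible in the block probabilities after one more round.

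For a partition $\mathcal A$, call a distribution $p$ *adapted* if there are $\gamma_{aB}\in[0,1]$ with $p_j=\sum_a\gamma_{aB}\theta_{aj}$ for all $j\in B\in\mathcal A$. Write $E_p$ for expectation over a document drawn from $p$.

**Lemma 2.** *Let $f$ be a $[0,1]$-valued function of a document. Suppose it is invariant under reordering the document and under vocabulary permutations that preserve each block of $\mathcal A$. Let $p,q$ be adapted, and let $\mathcal A'$ be the refinement of $\mathcal A$ by a fresh round of size $N_1$. Then, up to a negligible additive term,*
$$|E_pf-E_qf|\le2\sqrt{E\,\Delta_{\mathcal A'}(p,q)}.$$

*Proof.* Put $\delta=q-p$, $p_\xi=p+\xi\delta$ and $\varphi(\xi)=E_{p_\xi}f$. Fix $\xi\in(0,1)$. Let $U$ be a sequence of $2m$ independent words from $p_\xi$. Let $g_j(U)$ be the average of $f(j,U')$ over all subsequences $U'$ of length $m-1$. Then
$$\varphi'(\xi)=m\sum_j\delta_j\,Eg_j(U).\tag{4.1}$$

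We first bound the variance of $g_j$ over $j$. Write the Hoeffding decomposition of $f$ under $p_\xi$ as $f(x)=\sum_{I\subseteq[m]}f_{|I|}(x_I)$. Each $f_s$ with $s\ge1$ has mean zero in each argument, and
$$\sum_{s\ge1}\binom msEf_s^2=\operatorname{Var}f\le\frac14 .$$
Averaging over subsequences gives
$$g_j(U)-\sum_{j'}p_{\xi,j'}\,g_{j'}(U)=\sum_{s=1}^m\frac{\binom{m-1}{s-1}}{\binom{2m}{s-1}}\sum_{I\subseteq[2m],\,|I|=s-1}f_s(j,U_I).$$
The terms are orthogonal when $j\sim p_\xi$. Also $m\binom{m-1}{s-1}=s\binom ms$ and $\binom{m-1}{s-1}\le2^{1-s}\binom{2m}{s-1}$. Therefore
$$m\,E\operatorname{Var}_{j\sim p_\xi}g_j(U)\le\sum_{s\ge1}s\,2^{1-s}\binom msEf_s^2\le\frac14.\tag{4.2}$$

Next we simulate $U$ from the new tags. Regenerate the counts of each class by Lemma 1. Keep each class $a$ occurrence of a word in $B\in\mathcal A$ with probability $\gamma_{aB}$, using the coefficients of the adapted distribution $p_\xi$. Order the kept words randomly, and let $\tilde U$ be the first $2m$. If there are too few, set all $g_j(\tilde U)=0$.

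With exact regeneration, the kept counts would be independent $\mathrm{Poi}(N_1p_{\xi,j})$. Hence the laws of $\tilde U$ and $U$ are at a negligible distance $\tau$.

Let $\bar g_j=E[g_j(\tilde U)\mid\text{new tags}]$. Exchanging two words of one block of $\mathcal A'$ preserves both $f$ and the conditional law of $\tilde U$. So $\bar g$ is constant on the blocks of $\mathcal A'$. By (4.2) and Jensen's inequality,
$$m\,E\operatorname{Var}_{j\sim p_\xi}\bar g_j\le\tfrac14+m\tau\le\tfrac12.$$
Since $\sum_j\delta_j=0$, we may center $\bar g$. Then (4.1) and Cauchy–Schwarz give
$$|\varphi'(\xi)|\le\Big(\frac12\,E\sum_{B\in\mathcal A'}\frac{m\,\delta(B)^2}{p_\xi(B)}\Big)^{1/2}+2m\tau
\le\Big(\frac{E\,\Delta_{\mathcal A'}(p,q)}{2\min(\xi,1-\xi)}\Big)^{1/2}+2m\tau .$$
Integrating over $\xi$ proves the lemma. ∎

The next lemma says that the expectation in Lemma 2 cannot be driven by rare events. Its constant does not depend on $n$, and this is what keeps $J$ bounded.

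**Lemma 3.** *Suppose that $\Delta_{\mathcal A}(p,q)\le M$. Suppose also that $\sqrt{mp_j}$ and $\sqrt{mq_j}$ each vary by at most $1$ on every block of $\mathcal A$. Refine $\mathcal A$ to $\mathcal A'$ using tags that are independent across words. Then*
$$E\,\Delta_{\mathcal A'}(p,q)^2\le C_M\big(1+E\,\Delta_{\mathcal A'}(p,q)\big)^2,$$
*where $C_M$ depends only on $M$.*

The proof is in Appendix C.

*Proof of Theorem 3.*

**Part 1.** For each class, round $0$ reads a Poisson number of words with mean $(1+1/\Lambda)^2n$. The other rounds together read a Poisson number with mean $(1+1/\Lambda)JN_1$. The bound on documents follows from (3.1).

To count blocks, assume that Lemma 1(1) holds for all sketches. We may also assume there are fewer than $b_0$ distinctive words. Put $L=n^{1/(k+1)}$.

A word with a round $0$ root above $L$ has $N_0\theta_{ij}\ge L^2/4$ for some $i$. There are $O(n/L^2)=O(D)$ such words. Every other non-distinctive word has all its roots in $[0,L]$, with two of them within $\Lambda^5$ of each other. The number of such vectors of rounded roots is at most $L^{k-1}\Lambda^{O(1)}=D\Lambda^{O(1)}$.

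The round $0$ root determines $\sqrt{N_1\theta_{ij}}$ within $2\sqrt{\Lambda N_1/N_0}\le8\Lambda$. So each later root has $O(\Lambda^4)$ possible values, and each number of heads has $\Lambda+1$. This multiplies the count by $\Lambda^{O(kJ)}$, which proves part 1.

**Part 2.** For any division of the classes into groups $T$, and any nonnegative numbers $P_i$,
$$\sum_T\max_{i\in T}P_i\le\max_iP_i+\sum_{a<a'\text{ in different groups}}\min(P_a,P_{a'}).\tag{4.3}$$
When Lemma 1(1) holds in round $0$, each distinctive singleton contributes at least $(m/N_0)\Lambda^{10}/4\ge\Lambda^{10}/(8\ell)$ to every $H^2_{\mathcal B}(\theta_a,\theta_{a'})$ with $a\ne a'$. If $\mathcal B$ has $b_0$ such singletons, then $R(\mathcal B)$ is negligible, by Theorem 1(1) and (4.3) with singleton groups. It remains to bound $E\,R(\mathcal B_J)$.

*Step 1: simulating the oracle.* Let $F$ attain $\mathrm{OPT}_\ell(\theta)$. Regenerate counts from the round $0$ tags, order the words randomly, and keep $n$ words per class. Run $F$ with this training set and a random reordering of the test document. If there are too few words, guess uniformly.

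Let $\bar F_i(x)$ be the probability of output $i$ given the tags and the test document $x$. By Lemma 1, $E\operatorname{err}(\bar F)$ exceeds $\mathrm{OPT}_\ell(\theta)$ by a negligible amount at most. By the symmetry of $F$, each $\bar F_i$ has the invariance required in Lemma 2 for $\mathcal B_0$, and hence for every $\mathcal B_r$.

*Step 2: finding a round that adds little.* For $i\in T\subseteq[k]$, let $\nu_T$ be the average of the centroids in $T$, and set
$$\Phi_r^{T,i}=m\sum_{B\in\mathcal B_r}\theta_i(B)\log\frac{\theta_i(B)}{\nu_T(B)}.$$
This is nondecreasing in $r$. Relative entropy lies between the squared Hellinger distance and $\chi^2$, and $\theta_i\le k\nu_T$. Thus
$$\tfrac12\Delta_{\mathcal B_r}(\theta_i,\nu_T)\le\Phi_r^{T,i}\le(k+1)\Delta_{\mathcal B_r}(\theta_i,\nu_T).\tag{4.4}$$

Put $A_0=4\log(1/\varepsilon)$ and $A=2(k+1)k^2A_0$. Let $E_r$ denote expectation given rounds $0,\dots,r$. Call round $r$ *bad* if, for some $T$ and $i\in T$,
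$$\Phi_r^{T,i}\le A\quad\text{and}\quad E_rZ>\varepsilon^2,\qquad\text{where }Z=\Phi_{r+1}^{T,i}-\Phi_r^{T,i}.$$

Let $\mathcal G$ be the event that Lemma 1(1) holds for all classes in round $1$. On $\mathcal G$, each $\sqrt{m\theta_{ij}}$ varies by at most $4\sqrt\Lambda/\sqrt{16\Lambda}=1$ on a block of $\mathcal B_r$, for $r\ge1$. The same holds for $\sqrt{m\nu_{T,j}}$, by the Euclidean triangle inequality.

On $\mathcal G$, at a bad round $r\ge1$, Lemma 3 and (4.4) therefore give
$$E_rZ^2\le C'(1+A+E_rZ)^2,$$
where $C'=C'(k,\varepsilon)$. By the Paley–Zygmund inequality, $Z\ge\varepsilon^2/2$ with conditional probability at least some $c=c(k,\varepsilon)>0$.

The potential $\Psi_r=\sum_{T,i}\min(\Phi_r^{T,i},A+1)$ is nondecreasing and at most $k2^k(A+1)$. We have shown that
$$E(\Psi_{r+1}-\Psi_r)\ge\tfrac12c\,\varepsilon^2\,P(\mathcal G\text{ holds and }r\text{ is bad}).$$
Choose $J\ge1+2k2^k(A+1)/(c\varepsilon^3)$. Summing over $1\le r<J$, we find a deterministic $r$ for which this probability is at most $\varepsilon$.

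*Step 3: comparison with Naive Bayes.* Condition on rounds $0,\dots,r$, and suppose that $r$ is not bad. Join two classes $a,a'$ when $\Delta_{\mathcal B_r}(\theta_a,\theta_{a'})\le A_0$. Take the connected components as groups.

Let $T$ be a group and $i\in T$. The triangle inequality and convexity give $H^2_{\mathcal B_r}(\theta_i,\nu_T)\le k^2A_0$. So $\Phi_r^{T,i}\le A$ by (4.4). Define
$$\tilde\theta_{ij}=\theta_i(B)\,\frac{\nu_{T,j}}{\nu_T(B)}\qquad(j\in B\in\mathcal B_r).$$
Both $\theta_i$ and $\tilde\theta_i$ are adapted to $\mathcal B_r$. For the latter, take $\gamma_{aB}=\theta_i(B)/\sum_{a'\in T}\theta_{a'}(B)$ if $a\in T$, and $0$ otherwise.

By the chain rule, $\Phi_{r+1}^{T,i}-\Phi_r^{T,i}$ is $m$ times the relative entropy of $\theta_i$ from $\tilde\theta_i$ on $\mathcal B_{r+1}$. As $r$ is not bad,
$$E_r\,\Delta_{\mathcal B_{r+1}}(\theta_i,\tilde\theta_i)\le2\varepsilon^2.$$
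Lemma 2 now yields $E_{\theta_i}\bar F_i\le E_{\tilde\theta_i}\bar F_i+3\varepsilon$.

Under $\tilde\theta_i$, the law of a word given its block is the same for all $i\in T$. Since $\sum_i\bar F_i=1$, it follows that
$$\sum_{i\in T}E_{\tilde\theta_i}\bar F_i\le\sum_x\max_{i\in T}P_i^{\mathcal B_r}(x).$$
Sum over the groups and apply (4.3). By Theorem 1(1), each pair of classes in different groups contributes at most $e^{-A_0/4}=\varepsilon$. We obtain
$$R(\mathcal B_J)\le R(\mathcal B_r)\le\operatorname{err}(\bar F)+(k+3)\varepsilon .$$
Round $r$ is bad with probability at most $\varepsilon$ plus a negligible term. Taking expectations and using Step 1 completes the proof. ∎

Theorem 3 reduces the problem to estimating the probabilities of at most $\ell/\Lambda^9+D\Lambda^{O(1)}$ blocks, however large the vocabulary is.

### 4.2 Text classification with the $S_2$ dataset

Fix a partition $\mathcal B$ with $b$ blocks. Write $p_i(B)=\theta_i(B)$, and let $x(B)$ count the words of document $x$ in block $B$. Negative labels mix the classes, so noise from a distant class can hide the difference between two close ones. We therefore separate distant classes first, using a tree of linear tests.

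Each node carries a set $T$ of classes, starting with $[k]$. A node with one class outputs it. Otherwise take a fresh batch of $N=b\Lambda^7$ documents from $S_2$, and keep those that the earlier tests send to this node. Summing over the kept documents, define for $i\in T$
$$\hat p_i(B)=\frac{\sum_x(t-z_i(x))\,x(B)}{m\sum_x(t-z_i(x))},\qquad u(B)=\frac{\Lambda+\sum_xx(B)}{Nm}.\tag{4.5}$$
Put $\|f\|^2=m\sum_Bf(B)^2/u(B)$ and $\hat\rho=\max_{a,a'\in T}\|\hat p_a-\hat p_{a'}\|$.

- If $\hat\rho\le\Lambda$, the node is a leaf. It runs Naive Bayes over $T$ with the normalized positive parts of the $\hat p_i$.
- If $\hat\rho>\Lambda$, take a maximizing pair and set $\phi=(\hat p_a-\hat p_{a'})/(\hat\rho u)$. Give a document the score $\sum_B\phi(B)x(B)$, and give class $i$ the score $\hat\mu_i=m\sum_B\phi(B)\hat p_i(B)$. Cut at the midpoint of the largest gap between consecutive $\hat\mu_i$. Send both classes and documents to the two children according to their scores.

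If any of these quantities is undefined, the algorithm guesses.

**Theorem 4.** *If $b\le n^2$, this classifier uses at most $2kb\Lambda^7$ documents of $S_2$. Its error is at most $R(\mathcal B)+O(\Lambda^{-1/2})$.*

*Proof.* There are fewer than $2k$ nodes. We show inductively that each test misroutes a fresh document with negligible probability. Batches have polynomial size, so we may then assume that a node keeps exactly the documents whose class is in $T$. All estimates below fail with negligible probability.

Put $s=\sum_{a\in T}p_a$. For a document of class $a$, the weight $t-z_i$ has mean $(t-\beta)\mathbf 1\{a=i\}$, and $t>\beta$. By Hoeffding's inequality, the weights of the class $a$ documents sum to
$$(N/k)(t-\beta)\mathbf 1\{a=i\}+O(\sqrt{N\Lambda}).$$
Condition on the classes and the negative labels. Then $\hat p_i(B)$ is a sum of independent word indicators with coefficients $O(1/(Nm))$. Its mean is $\sum_a\omega_ap_a(B)$, where $\sum_a\omega_a=1$ and $\omega_a=\mathbf 1\{a=i\}+O(\Lambda^{-3})$.

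The bound on the coefficients gives $|\hat p_i(B)|=O(u(B))$. Bernstein's inequality gives, for all $B$,
$$u(B)\asymp s(B)+\frac{\Lambda}{Nm},\qquad
\Big|\hat p_i(B)-\sum_a\omega_ap_a(B)\Big|^2=O\Big(\frac{\Lambda u(B)}{Nm}\Big).$$
With $\rho=\max_{a,a'\in T}\|p_a-p_{a'}\|$, we conclude that
$$\|\hat p_i-p_i\|=O\big(\Lambda^{-3}(1+\rho)\big),\qquad\text{and hence}\qquad 1+\rho\le2(1+\hat\rho).\tag{4.6}$$

*Internal nodes.* Here $|\phi|=O(1/\Lambda)$ and $m\sum_B\phi(B)^2u(B)=1$. So the score of a class $i$ document has variance $O(1)$. By Bernstein's inequality it lies within $\sqrt\Lambda$ of its mean. By Cauchy–Schwarz and (4.6), that mean is within $O(\Lambda^{-3}\hat\rho)$ of $\hat\mu_i$.

Since $\hat\mu_a-\hat\mu_{a'}=\hat\rho$, every $\hat\mu_i$ is at distance at least $\hat\rho/(2k)$ from the cut. This exceeds the sum of the two deviations, so the document is routed correctly.

*Leaves.* Here (4.6) gives $\rho=O(\Lambda)$ and $\|\hat p_i-p_i\|=O(\Lambda^{-2})$. Call $B$ *thin* if $s(B)<\Lambda/(Nm)$ or $p_i(B)<s(B)/(2k)$.

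Blocks of the first kind have total $mu(B)$ at most $O(b\Lambda/N)$. For any other thin block, some $a\in T$ has $p_a(B)-p_i(B)\ge s(B)/(2k)$, which is at least a constant times $u(B)$. Thus
$$m\sum_{B\text{ thin}}u(B)=O(1+\rho^2)=O(\Lambda^2).$$
Bound $\big(\sqrt{\hat p_i^+}-\sqrt{p_i}\big)^2$ by $|\hat p_i-p_i|$ on thin blocks. On the other blocks $u=O(p_i)$, and we bound it by $(\hat p_i-p_i)^2/p_i$. Cauchy–Schwarz gives
$$m\sum_B\Big(\sqrt{\hat p_i^+(B)}-\sqrt{p_i(B)}\Big)^2=O\big(\Lambda\|\hat p_i-p_i\|+\|\hat p_i-p_i\|^2\big)=O(1/\Lambda).$$
Normalizing a vector at most doubles its distance from a unit vector. So the distributions used at the leaf are within $O(\Lambda^{-1/2})$ of the true ones in $H_{\mathcal B}$.

Apply Theorem 1(2) and sum over the leaves. As $\sum_T\max_{i\in T}P_i^{\mathcal B}\ge\max_iP_i^{\mathcal B}$, the theorem follows. ∎

*Proof of Theorem 2.* Apply Theorem 3 with $\varepsilon/(k+6)$ in place of $\varepsilon$, and then Theorem 4. The algorithm only counts words, groups tags and evaluates sums over blocks. All words absent from $S_1$ share one block, so the running time does not depend on $v$. ∎

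If running time is unrestricted, exact labels can be dropped altogether. The enumeration in the following proof is the device of [8].

**Corollary 1.** *With $S_1$ empty, $O(\ell)+D\log^{O(1)}n$ documents in $S_2$ suffice for error $\mathrm{OPT}_\ell(\theta)+\varepsilon$.*

*Proof.* Set aside $M=O(\ell+\Lambda)$ documents. Except with negligible probability, they contain enough of each class to serve as $S_1$. Run Theorem 2, with $\varepsilon/2$, for each of their $k^M$ labelings.

A classifier outputs the crossed-off class of a fresh document with probability $\beta+(t-\beta)\operatorname{err}$. Choose the candidate that does so least often on $O(M/\varepsilon^2)$ fresh documents. By Hoeffding's inequality and a union bound, this loses at most $\varepsilon/2$ against the true labeling. ∎

### 4.3 Naive Bayes estimator with only the $S_1$ dataset

When all labels are exact, the tree is unnecessary. Build $\mathcal B$, with $b$ blocks, as in Section 4.1. Hold out $N=b\Lambda$ further documents per class, and set
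$$\hat\theta_{ij}=\frac1{|B|\,Nm}\sum_{x\text{ held out from class }i}x(B)\qquad(j\in B\in\mathcal B).\tag{4.7}$$

**Corollary 2.** *Fix $\delta>0$, and let $n\to\infty$ with $m\le n^{2/(k+1)-\delta}$. With $J$ growing slowly enough, the ordinary Naive Bayes classifier with centroids (4.7) uses $(1+o(1))\ell$ documents per class and satisfies*
$$\sup_{v,\theta}\big(\operatorname{err}_\theta-\mathrm{OPT}_\ell(\theta)\big)\le o(1).$$

*Proof.* The factors $1/|B|$ are common to all classes, so Theorem 1(3) applies. The hypothesis gives $D\le\ell n^{-\delta}$. For fixed $\varepsilon$, Theorem 3 therefore gives $b\Lambda=o(\ell)$ and excess error at most $(k+5)\varepsilon+o(1)$. Now let $\varepsilon$ decrease to zero slowly enough. ∎

In this range, no smoothing rule, tuning of the estimators of [4], or nonlinear symmetric classifier can gain a fixed amount of accuracy over (4.7) while using a fixed fraction fewer documents.

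### 4.4 The number of documents cannot be reduced

We give the learner exact labels on all documents. The bounds then also apply to the sum of the per-class size of $S_1$ and the size of $S_2$, since negative labels can be generated from exact ones.

**Theorem 5.** *There are $c,\varepsilon_0>0$ depending only on $k$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$ and let $n=\ell m$ be large. Suppose that a learner with $N$ documents per class has error at most $\mathrm{OPT}_\ell(\theta)+\varepsilon$ for all $v$ and $\theta$. Then*

1. *$N\ge(1-6\varepsilon)\ell$;*
2. *$N\ge c\,(n/\log n)^{(k-1)/(k+1)}$.*

*Proof.*

**Part 1.** Let $K=nm$. Divide $kK$ words at random into $k$ sets of size $K$, and let $\theta_i$ be uniform on the $i$th set. We may assume $N=a\ell$ with $a\le1$.

The number $K_i$ of unseen words of class $i$ has mean $K(1-1/K)^{an}$. Its variance is at most $n$, by the Efron–Stein inequality. Hence $(K_i/K)^m=e^{-a}+o(1)$ and $m|K_i-K_{i'}|/K=o(1)$ in probability.

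So with probability $e^{-a}+o(1)$ the test document contains only unseen words. If it has $s\le m$ distinct words, the posterior probability of class $i$ is then proportional to $K_i(K_i-1)\cdots(K_i-s+1)$. It therefore equals $1/k+o(1)$. The learner's average error is at least $(1-1/k)e^{-a}-o(1)$.

The symmetric rule that looks for a seen word, and otherwise guesses, shows that $\mathrm{OPT}_\ell\le(1-1/k)e^{-1}+o(1)$. Hence $(1-a)/(2e)\le\varepsilon+o(1)$, which proves part 1.

**Part 2.** We construct centroids whose frequencies reveal the names of the words. Let $G$ be even and $K=G^{k-1}$. Take one word for each $g\in\{G+1,\dots,2G\}^{k-1}$, and one private word for each class $2,\dots,k-1$. Put
$$c_0=1-e^{-1/2304},\qquad\gamma=\frac{c_0}{4k},\qquad W=\sum_gg_1^2 .$$
Define the centroids as follows.

- Let $\theta_{1g}=g_1^2/W$, which lies in $[1/(4K),4/K]$.
- For $2\le i\le k-1$, let $\theta_{ig}=\gamma g_i^2/W$, and put mass $1-\gamma$ on the private word.
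- Pair the grid words arbitrarily, and give pair $s$ an independent uniform sign $\zeta_s$. Obtain $\theta_k$ from $\theta_1$ by adding $\zeta_s\eta$ to the first word of the pair and subtracting it from the second, where $\eta=1/(8K\sqrt m)$.

*The oracle.* For the partition into singletons, $\Delta(\theta_1,\theta_k)\ge mK^2\eta^2/9=1/576$. Look for a private word, and otherwise test class $1$ against class $k$. By Theorem 1(1), this rule has error at most $(1-c_0)/k+\gamma$.

Let $G$ be the largest even integer with $G^{k+1}<\gamma n/(64\log n)$. Since $W\le4G^{k+1}$, consecutive values of $\sqrt{n\theta_{ig}}$ are more than $4\sqrt{\log n}$ apart for each $i<k$. By (3.1), with probability $1-o(1)$ the counts of every grid word in classes $1,\dots,k-1$ determine its coordinates. Private words are recognized by a count above $n/2$.

Decoding the words in this way and then applying the preceding rule is symmetric. Thus $\mathrm{OPT}_\ell\le(1-c_0/2)/k$ for every choice of signs.

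*The learner.* The likelihood factors over the pairs, so the signs remain independent given the training data. Let $\mu_s$ be their posterior means, and let $Q$ be the posterior mean of $\theta_k^{\otimes m}$. For the pair $s=\{g,g'\}$, put
$$\kappa_s=\eta^2\Big(\frac1{\theta_{1g}}+\frac1{\theta_{1g'}}\Big)\le\frac1{8Km}.$$
Let $\zeta,\zeta'$ be independent posterior draws. The inequality $1+y\le e^y$ and Hoeffding's lemma give
$$1+\chi^2(Q\,\|\,\theta_1^{\otimes m})=E\Big(1+\sum_s\kappa_s\zeta_s\zeta'_s\Big)^m\le\exp\sum_s\Big(\frac{m^2\kappa_s^2}2+m\kappa_s\mu_s^2\Big).$$
Only the $Nm$ words of class $k$ depend on the signs, and $\mathrm{KL}(\theta_k\|\theta_1)\le\sum_s\kappa_s$. Pinsker's inequality and the independence of the signs give
$$E\sum_s\mu_s^2\le2I(\zeta;\text{data})\le2Nm\sum_s\kappa_s\le N/8 .$$
Using $\mathrm{KL}\le\log(1+\chi^2)$ and Pinsker's inequality again,
$$E\,\mathrm{TV}(Q,\theta_1^{\otimes m})\le\sqrt{\frac{N+1}{128K}} .$$
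Classes $1$ and $k$ alone contribute at least $(1-E\,\mathrm{TV})/k$ to the average error. If $N+1\le c_0^2K$, this exceeds $(1-c_0/4)/k$. Take $\varepsilon_0=c_0/(4k)$. Then $N+1>c_0^2K$, and $K\asymp(n/\log n)^{(k-1)/(k+1)}$. ∎

For $m\ge n^{2/(k+1)+\delta}$, part 2 gives $N/\ell\ge n^{\delta-o(1)}$. The exponent in Corollary 2 is therefore the exact threshold.

## 5 Conclusion

For fixed $k$ and small fixed $\varepsilon$, matching the oracle takes
$$(1\pm O(\varepsilon))\,\ell+\tilde\Theta\big(n^{(k-1)/(k+1)}\big)$$
documents per class. The second term can be supplied entirely by negative labels, even noisy ones. The results are asymptotic, and we have not tested the estimator on data. Several questions remain.

1. The power of $\log n$ in Theorem 2 depends on $\varepsilon$, because each round multiplies the number of blocks. Can it be made independent of $\varepsilon$?
2. Corollary 2 uses $(1+o(1))\ell$ documents. Does it hold with exactly $\ell$?
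3. Corollary 1 takes exponential time. Is there an efficient estimator with the same guarantee and no exact labels?
4. Our annotators ignore the words once the class is given. What can be achieved when their choices depend on the document, as in the example that motivates [4]?

## References

1. J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, A. T. Suresh. Competitive classification and closeness testing. COLT, 2012.
2. J. Acharya, A. Jafarpour, A. Orlitsky, A. T. Suresh. Optimal probability estimation with applications to prediction and classification. COLT, 2013.
3. L. D. Baker, A. McCallum. Distributional clustering of words for text classification. SIGIR, 1998.
4. J. Chen, Z. Dai, J. Duan, Q. Hu, R. Li, H. Matzinger, I. Popescu, H. Zhai. A cost-reducing partial labeling estimator in text classification problem. arXiv:1906.03768, 2019.
5. E. Greenshtein, Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. IMS Lecture Notes–Monograph Series 57, 2009.
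6. Y. Han, J. Niles-Weed, Y. Shen, Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.
7. W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 1948.
8. M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.
9. T. Ishida, G. Niu, W. Hu, M. Sugiyama. Learning from complementary labels. NeurIPS, 2017.
10. F. Jelinek, R. Mercer. Probability distribution estimation from sparse data. IBM Technical Disclosure Bulletin 28, 1985.
11. Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab. 15, 2005.
12. A. Orlitsky, A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. NeurIPS, 2015.
13. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
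14. H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. Second Berkeley Symposium, 1951.

## Appendix A. Proof of Theorem 1

The Hellinger affinity of two document laws is $(1-H^2/(2m))^m$. It bounds their overlap, and it is at most $e^{-H^2/2}\le e^{-\Delta/4}$. This proves part 1.

Squared total variation is at most one minus the squared affinity, and hence at most $H^2$. Naive Bayes maximizes the sum of the success probabilities under the estimated laws. Passing to those laws and back costs at most twice the sum of the total variation distances. This proves part 2.

Empirical frequencies satisfy $EH^2\le m\,E\chi^2\le b/N$. Part 3 now follows from part 2. ∎

## Appendix B. Proof of Lemma 1

**Part 1.** We claim that
$$P\big(|\sqrt{Y_j}-\sqrt{\lambda_j}|>\sqrt\Lambda+1\big)\le2\lambda_je^{-\Lambda}.$$
For $\lambda_j\ge1$ this follows from (3.1). For $\lambda_j<1$ only an upward deviation is possible. In that case use $P(Y_j\ge y)\le\lambda_jP(Y_j\ge y-1)$ for integers $y\ge1$, and then (3.1). Summing over $j$ gives failure probability at most $2Ne^{-\Lambda}$. Rounding changes the root by at most $\Lambda^{-3}$.

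**Part 2.** Let $I$ be the set of integers in $[c^2,(c+\Lambda^{-3})^2)$, which are the counts with rounded root $c$. If $c<\Lambda^3/4$, this interval has length less than one. The kernel then outputs the only possible count.

Otherwise the interval has length at most $3c\Lambda^{-3}$, and $\sigma/\alpha\le5\Lambda^2/c$. Let $y_0=\min I$, and let $Q$ be $\mathrm{Poi}(\alpha)$ conditioned on $I$. The law $\mathrm{Poi}(\alpha+\sigma\xi)$ conditioned on $I$ is $Q(y)f_y(\xi)$, where
$$f_y(\xi)=\frac{(1+\sigma\xi/\alpha)^{y-y_0}}{\sum_{y'\in I}Q(y')(1+\sigma\xi/\alpha)^{y'-y_0}}.$$
For complex $|\xi|\le4$, every power in this formula is $1+O(1/\Lambda)$. So $f_y$ is analytic there and $|f_y|\le2$.

Write $f_y(\xi)=\sum_sa_s(y)\xi^s$. Then $a_0=1$, and $|a_s(y)|\le2\cdot4^{-s}$ by Cauchy's estimate. Also $\sum_yQ(y)a_s(y)=0$ for $s\ge1$, since $\sum_yQ(y)f_y\equiv1$. Define
$$K(y\mid c,h)=Q(y)\sum_{s=0}^\Lambda a_s(y)\binom hs\Big/\binom\Lambda s .$$
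Its total mass is one. It is nonnegative because $\sum_{s\ge1}2\cdot4^{-s}<1$.

If $h\sim\mathrm{Bin}(\Lambda,\xi)$ with $\xi\in[0,1]$, the ratio of binomial coefficients has mean $\xi^s$. So $E\,K(\cdot\mid c,h)$ is within $4^{-\Lambda}$ of the required conditional law.

Now condition on rounded roots satisfying part 1. At most $N$ words have $c_j\ge\Lambda^3/4$, since each has $\lambda_j\ge1$. For such a word, $\xi_j=(\lambda_j-\alpha_j)/\sigma_j$ lies in $[0,1]$. It is the mean of each coin's bias before truncation.

Truncation requires $\big|\sqrt{Y_j^{(s)}}-\sqrt{\lambda_j}/\Lambda\big|\ge\Lambda/2$, which has negligible probability by (3.1). The untruncated bias has variance $\Lambda^2\lambda_j/\sigma_j^2\le1$. By Cauchy–Schwarz, truncation changes its mean negligibly. Summing these errors over the at most $N\Lambda$ coins, together with the errors $4^{-\Lambda}$, proves part 2. ∎

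## Appendix C. Proof of Lemma 3

Put $s_j=m(p_j+q_j)$ and $d_j=m(p_j-q_j)$. Index the possible blocks $B$ of $\mathcal A'$ by their parent block and their tag. Let $f_B=d(B)^2/s(B)$, so that $\Delta_{\mathcal A'}(p,q)=\sum_Bf_B$. It suffices to prove
$$Ef_B^2\le C'_M\big(Ef_B+(Ef_B)^2\big)\qquad\text{and}\qquad\operatorname{Var}\sum_Bf_B\le2\sum_B\operatorname{Var}f_B.\tag{C.1}$$

**Rescaling.** Fix a parent block $B_0$. For $j\in B_0$, the number $\sqrt{mp(B_0)/|B_0|}$ is within $1$ of $\sqrt{mp_j}$, and likewise for $q$. Since $H^2_{\mathcal A}(p,q)\le M$,
$$|\sqrt{mp_j}-\sqrt{mq_j}|\le2+\sqrt M,\qquad\text{so}\qquad|d_j|\le(2+\sqrt M)\sqrt{2s_j}.$$
Let $s_*=\max(9,\max_{j\in B_0}s_j)$ and $L=8(2+\sqrt M)^2$. If $s_*=9$, use $|d_j|\le s_j$. Otherwise every $j\in B_0$ has $\sqrt{s_j}\ge\sqrt{s_*}-\sqrt2\ge\sqrt{s_*}/2$. In both cases $|d_j|\le\sqrt{L/s_*}\,s_j$.

Dividing $s_j$ by $s_*$ and $d_j$ by $\sqrt{Ls_*}$ divides $f_B$ by $L$. For the first inequality in (C.1) we may therefore assume $|d_j|\le s_j\le1$.

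**One block.** Write $X=d(B)$, $S=s(B)$, $f=X^2/S$, $\mu=ES$ and $V=EX^2$. The indicators $\mathbf 1\{j\in B\}$ are independent, and $\operatorname{Var}S\le\mu$. Expanding the centered fourth moments gives
$$E(X-EX)^2(S-\mu)^2\le(1+3\mu)\operatorname{Var}X,\qquad E(X-EX)^4\le\operatorname{Var}X+3(\operatorname{Var}X)^2.$$
Consequently,
$$EX^2(S-\mu)^2\le6(1+\mu)V,\qquad EX^4\le24(V+V^2).\tag{C.2}$$
By Cauchy–Schwarz and (C.2), $EX^2S\le4(1+\mu)V$. Cauchy–Schwarz also gives $V^2\le Ef\cdot EX^2S$. Hence $V\le4(1+\mu)Ef$.

Since $|X|\le S$, we have $f\le|X|$. If $\mu\le1$, this gives $Ef^2\le V\le8Ef$. If $\mu>1$, treating the cases $S\ge\mu/2$ and $S<\mu/2$ separately gives
$$f^2\le\frac4{\mu^2}\big(X^4+X^2(S-\mu)^2\big).$$
Now (C.2) and $V\le8\mu Ef$ prove the first inequality in (C.1).

**Different blocks.** Suppose word $j$ joins block $B$ with probability $\pi_B$. For bounded numbers $a_B$,
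$$\operatorname{Var}\sum_Ba_B\mathbf 1\{j\in B\}=\frac12\sum_{B\ne B'}\pi_B\pi_{B'}(a_B-a_{B'})^2\le2\sum_B\pi_B(1-\pi_B)a_B^2 .$$
Let $\chi_{jB}$ be the standardized versions of the nonconstant indicators. The display says that their correlation matrix $\Gamma_j$ satisfies $\Gamma_j\preceq2I$.

Expand $f_B-Ef_B$ in the orthonormal products $\prod_{j\in W}\chi_{jB}$, over nonempty sets $W$ of words. Products with different $W$ are orthogonal, even for different blocks. For fixed $W$, their Gram matrix over the blocks is the entrywise product of the $\Gamma_j$, $j\in W$.

For any correlation matrix $\Gamma$, Schur's product theorem gives
$$2I-\Gamma_j\circ\Gamma=(2I-\Gamma_j)\circ\Gamma\succeq0.$$
So every such Gram matrix is at most $2I$. Summing over $W$ proves the second inequality in (C.1) for any finite family of blocks. The general case follows by bounded convergence, since $\sum_Bf_B\le2m$. ∎
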